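# How Deep Must a Spectrally Normalized Critic Be? The Sharp Depth–Norm Tradeoff at Unlimited Width and Its Price in Single-Model RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization limits how much a critic amplifies the error of a learned model, and it also limits what the critic can represent. We determine the second effect to leading order, for networks of unlimited width in any fixed dimension. With $D\ge2$ hidden ReLU layers, the least product of spectral norms that approximates every 1-Lipschitz function on the unit ball within $\delta$ is

$$\sup_{0\le\tau<1/2}\ \delta^{-\tau}\cos^D(\pi\tau),$$

up to constant factors and an arbitrarily small relative change in the power of $\delta$, uniformly in $D$. A companion formula holds for MaxMin networks. For a large fixed product $B$, the required depth is asymptotically $\ln^2(1/\delta)/(2\pi^2\ln B)$ with ReLU and $\ln(1/\delta)/\pi$ with MaxMin. The proof finds the exact norm of ReLU on the Sobolev spaces $\dot H^s(\mathbb R)$, $1<s<3/2$.

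We then study exact Bellman residual minimization in a single model with root mean squared error $\epsilon$, assuming deterministic dynamics, a Lipschitz $Q^*$ and data coverage. We find the worst-case exponent of the policy loss as a function of depth. With the best norm bound, the loss is $\epsilon^{2/3+o(1)}$ at every fixed depth $D\ge2$.

## 1 Introduction

A model-based agent trains its critic on predicted transitions, so every prediction error reaches the policy through the critic. The usual protection is an ensemble of probabilistic models (Chua et al., 2018; Janner et al., 2019). Zheng et al. (2023) argued that one model is enough if the critic is kept Lipschitz. Their error bound has two competing terms. A tighter constraint lowers the value-aware model error (Farahmand et al., 2017) and raises the regression error.

However, their analysis leaves the regression error unquantified. This matters most for spectral normalization (Miyato et al., 2018), the one of their two mechanisms that certifies a Lipschitz bound. It performs poorly on their hardest tasks, which they attribute to the constraint being global. There is a second possible cause: a product of spectral norms may have to be far larger than the Lipschitz constant of the function being fitted.

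In this paper we measure that gap. We allow unlimited width and keep the state dimension fixed. Our contributions are the following.

**(1)** We compute the exact factor by which one ReLU or MaxMin layer can increase a Sobolev norm of order between $1$ and $3/2$.

**(2)** We show that this factor determines the tradeoff between depth, accuracy and norm product to leading order, uniformly over all depths $D\ge2$.

**(3)** We derive upper and lower bounds with matching exponents on the worst-case policy loss of Bellman residual minimization in a single model. These assume deterministic dynamics, a Lipschitz $Q^*$ and coverage.

## 2 Preliminaries and Background

**Reinforcement learning.** States lie in the closed unit ball $\mathbb B\subset\mathbb R^d$, and the actions are $0$ and $1$. The transition map $\mathcal P$ is deterministic, the reward $r\in[0,1]$ is known, the discount is $\gamma\in(0,1)$, and the initial distribution is $\mathcal P_0$. We write $J(\pi)$ for the expected return and $d^\pi$ for the normalized discounted state-action occupancy. The Bellman operator is
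$$\mathcal TQ(x,a)=r(x,a)+\gamma\max_{a'}Q(\mathcal P(x,a),a').$$
Its fixed point is $Q^*$. A single deterministic model $\hat{\mathcal P}$ induces $\hat{\mathcal T}$ in the same way.

**Spectrally normalized networks.** A network of *depth* $D$ is a map $A_D\circ\sigma\circ\cdots\circ\sigma\circ A_0$, with affine maps $A_i$ of arbitrary finite sizes. Its *budget* is the product of the spectral norms of their linear parts. The activation $\sigma$ is either ReLU or the absolute value.

Let $\mathcal N(D,B)$ be the uniform closure on $\mathbb B$ of the scalar networks of depth $D$ and budget at most $B$. By homogeneity, clipping every layer's norm at $B^{1/(D+1)}$ gives the same class.

The absolute value gives the same class as MaxMin (Anil et al., 2019). Indeed, MaxMin is $(u,v)\mapsto(u,|v|)$ in rotated coordinates, and a large bias passes any bounded coordinate through $\sigma$ unchanged.

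**Definition 2.1.** $B^*(D,\delta)$ is the least $B$ such that every 1-Lipschitz function on $\mathbb B$ is within uniform distance $\delta$ of $\mathcal N(D,B)$. Throughout, $\ell=\ln(1/\delta)$.

**Sobolev norms.** For real functions on $\mathbb R$, let $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ and
$$\langle f,g\rangle_s=\frac1{2\pi}\int|\xi|^{2s}\hat f\,\overline{\hat g}\,d\xi,\qquad \|f\|_s^2=\langle f,f\rangle_s .$$

## 3 Spectral Normalization of Value Functions in MBRL

### 3.1 Key Insight: Spectral Normalization Controls More Than One Derivative

A matrix of spectral norm one increases no Hilbertian smoothness norm of the features it acts on. Only the activation can create fine detail, and it does so at a limited rate. For $0\le\tau<1/2$, define
$$G(\tau)=\begin{cases}\sec\pi\tau&\text{for ReLU},\\ \sec\pi\tau+\tan\pi\tau&\text{for the absolute value}.\end{cases}$$

**Theorem 3.1.** For $0<\tau<1/2$ and every real $u\in H^{1+\tau}(\mathbb R)$,
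$$\|\sigma(u)\|_{1+\tau}\le G(\tau)\,\|u\|_{1+\tau}.$$
The constant $G(\tau)$ is best possible.

An oscillation of unit slope at scale $\delta$ has norm of order $\delta^{-\tau}$, so it needs a budget of order at least $\delta^{-\tau}G(\tau)^{-D}$. This suggests the rate function
$$\Lambda(\ell,D)=\sup_{0\le\tau<1/2}\{\tau\ell-D\ln G(\tau)\}.$$
We have $\Lambda(\ell,0)=\ell/2$ and $\Lambda(\ell,D)=D\lambda(\ell/D)$ for $D>0$. For ReLU,
$$\lambda(a)=\frac a\pi\arctan\frac a\pi-\frac12\ln\Big(1+\frac{a^2}{\pi^2}\Big).$$
For the absolute value, $\lambda(a)=0$ when $a\le\pi$, and otherwise
$$\lambda(a)=\frac a\pi\arccos\frac\pi a-\operatorname{arcosh}\frac a\pi .$$
Our main theorem says that, to leading order, there is no other obstruction.

**Theorem 3.2 (Depth–norm tradeoff).** For each $d\ge1$ and $\eta\in(0,1)$ there is a constant $C$ such that, for either activation, all $D\ge2$ and all $\delta\le1/30$,
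$$\Lambda\big((1-\eta)\ell,D\big)-C\ \le\ \ln B^*(D,\delta)\ \le\ \Lambda\big((1+\eta)\ell,D\big)+C .$$
The constant in the lower bound does not depend on $d$.

**Corollary 3.3.** Fix $d$ and consider depths $D\ge2$.

(a) If $\delta\to0$ and $D/\ell\to\kappa\in[0,\infty)$, then $B^*=\delta^{-\Lambda(1,\kappa)+o(1)}$. At fixed depth the exponent is $1/2$.

(b) Given $\eta>0$, let $B$ be large enough and then $\delta$ small enough. The least depth with $B^*(D,\delta)\le B$ is within a factor $1\pm\eta$ of
$$\frac{\ln^2(1/\delta)}{2\pi^2\ln B}\quad\text{for ReLU},\qquad\qquad\frac{\ln(1/\delta)}{\pi}\quad\text{for MaxMin}.$$

### 3.2 Error Bound of Planning with a Single Model

We now return to the tradeoff of Zheng et al. Let $\rho$ be a distribution on state-action pairs.

**Assumption 3.4 (Lipschitz optimal value).** Each $Q^*(\cdot,a)$ is 1-Lipschitz.

**Assumption 3.5 (Model error).** $\mathbb E_\rho\|\mathcal P-\hat{\mathcal P}\|^2\le\epsilon^2$.

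**Assumption 3.6 (Coverage).** $d^\pi\le C_\rho\,\rho$ for all policies $\pi$, where $C_\rho\ge8$ is fixed.

The planner acts greedily with respect to
$$\hat Q\in\arg\min\big\{\|Q-\hat{\mathcal T}Q\|_{L^2(\rho)}:\ Q(\cdot,0),Q(\cdot,1)\in\mathcal N(D,B)\big\}.$$
Let $R(D,B,\epsilon)$ be the supremum of its loss $J(\pi^*)-J(\hat\pi)$ over all instances satisfying these assumptions and all minimizers. Let $R^*(D,\epsilon)=\inf_{B\ge1}R(D,B,\epsilon)$.

**Theorem 3.7.** Fix $d,\gamma,C_\rho$ and $\eta\in(0,1)$. There are $c,C>0$ such that the following hold for $D\ge2$, $B\ge1$, $\epsilon\le1/2$ and $\delta\le1/30$.

(a) If $\ln B\ge\Lambda((1+\eta)\ell,D)+C$, then $R\le C(B\epsilon+\delta)$.

(b) Always $R\ge c\min(1,B\epsilon)$. If $\ln B\le\Lambda((1-\eta)\ell,D)-C$, then also $R\ge c\delta$.

(c) If $\epsilon\to0$ and $D/\ln(1/\epsilon)\to\kappa\in[0,\infty)$, then
$$R^*=\epsilon^{\alpha+o(1)},\qquad\text{where }\ \alpha+\Lambda(\alpha,\kappa)=1 .$$

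(d) For ReLU, $R^*=O(\epsilon)$ if and only if $D=\Omega(\ln^2(1/\epsilon))$. For MaxMin, $R^*=O(\epsilon)$ if $\kappa>1/\pi$, while $\alpha<1$ if $\kappa<1/\pi$.

**Remarks.**

**(1)** With the class of all 1-Lipschitz critics, the proof of (a) gives loss $O(\epsilon)$. Any exponent below one is therefore caused by enforcing the constraint layer by layer.

**(2)** Two hidden layers, the depth used by Zheng et al., give $\alpha=2/3$. No amount of width and no fixed number of further layers improves this exponent.

**(3)** The lower bounds in (b) hold for every minimizer $\hat Q$.

## 4 Methods

The networks attaining Theorem 3.2 combine two mechanisms.

### 4.1 Moving Energy to High Frequencies

We use features whose pairwise distances are translation invariant. Such features are described by an energy density in log-frequency. Before each activation, we rewrite them as translates and dilates of a near-extremal function for Theorem 3.1. A suitable density then travels a distance $a$ per layer, at a cost in log-budget arbitrarily close to $\lambda(a)$ (Appendix B.3).

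### 4.2 Fitting Many Scales at a Bounded Cost

Energy at frequency $1/r$ gives each cell of size $r$ its own coordinates (Appendix B.4). Fitting each dyadic scale separately would lose a factor $\ell$. We avoid this by fitting long blocks of scales at a bounded cost. Within a block, a small auxiliary feature map is folded and reused until the input has been converted into the target (Appendix B.5).

## 5 Related Work

**Spectral normalization in reinforcement learning.** Gogianu et al. (2021) and Bjorck et al. (2021) use it to stabilize optimization. Zheng et al. (2023) use it to control model error and display the resulting tradeoff experimentally. Our upper bound on the policy loss uses the telescoping argument of Xie and Jiang (2020).

**Expressivity of Lipschitz networks.** Huster et al. (2018), Anil et al. (2019) and Neumayer et al. (2023) established limitations of norm-constrained ReLU networks. Goujon (2026) proved that spectrally normalized ReLU networks of unbounded depth are nevertheless dense in the 1-Lipschitz maps. Murari et al. (2026) obtain universality with width and depth of order $\delta^{-(d+2)}$. The preprint arXiv:2612.49038 includes upper and lower depth bounds of order $1/\delta$ for particular targets. These three papers concern 1-Lipschitz networks, whereas we determine how depth trades against a larger budget. Vardi et al. (2022) showed that a wide layer can be very expressive under a spectral constraint. Our readout of a Euclidean norm uses the same effect.

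**Truncation in Sobolev spaces.** Boundedness of $u\mapsto|u|$ for $s<3/2$ is due to Bourdaud and Meyer (1991). Musina and Nazarov (2017) showed, through the cross term in (3) below, that it increases the norm of sign-changing functions for $1<s<3/2$. To our knowledge the exact constant is new. The Hardy inequality in our proof adapts Bogdan and Dyda (2011) and the inversion argument of Loss and Sloane (2010).

**Quantum ordered search.** A network's Jacobian alternates contractions with input-dependent diagonal matrices, much as a quantum query algorithm does. This analogy guided our proofs, in particular the translation-invariant algorithms of Farhi et al. (1999) and the $(\ln n)/\pi$ lower bound of Høyer et al. (2002). Carolan and Childs (2026) recently attained that bound. We use no theorem from this literature.

## 6 Conclusion and Discussion

One family of Sobolev inequalities determines the leading-order cost of spectral normalization at every depth $D\ge2$. It also determines how much model error a single-model residual minimizer turns into policy loss.

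The results have limits. They are worst-case and asymptotic, and we do not claim that they explain any particular experiment. Width is uncontrolled, the upper-bound constants depend on $d$, and budgets close to one are not resolved. Theorem 3.7 concerns exact population minimization of the Bellman residual. It does not cover gradient training, fitted value iteration or ensembles.

## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- N. Bjorck, C. Gomes, K. Weinberger. Towards deeper deep reinforcement learning with spectral normalization. NeurIPS, 2021.
- K. Bogdan, B. Dyda. The best constant in a fractional Hardy inequality. Math. Nachr., 2011.
- G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal., 1991.
- J. Carolan, A. Childs. Optimal quantum algorithms for ordered search. arXiv:2609.34293, 2026.
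- K. Chua, R. Calandra, R. McAllister, S. Levine. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. NeurIPS, 2018.
- Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.
- A. Farahmand, A. Barreto, D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
- E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Invariant quantum algorithms for insertion into an ordered list. Preprint, 1999.
- F. Gogianu et al. Spectral normalisation for deep reinforcement learning: an optimisation perspective. ICML, 2021.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- P. Høyer, J. Neerbek, Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. Algorithmica, 2002.
- T. Huster, C.-Y. Chiang, R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. ECML PKDD Workshops, 2018.
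- M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: model-based policy optimization. NeurIPS, 2019.
- M. Loss, C. Sloane. Hardy inequalities for fractional integrals on general domains. J. Funct. Anal., 2010.
- T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.
- D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- R. Musina, A. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.
- S. Neumayer, A. Goujon, P. Bohra, M. Unser. Approximation of Lipschitz functions using deep spline neural networks. SIAM J. Math. Data Sci., 2023.
- G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.
- T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: a theoretical comparison. UAI, 2020.
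- R. Zheng, X. Wang, H. Xu, F. Huang. Is model ensemble necessary? Model-based RL via a single model with Lipschitz regularized value function. ICLR, 2023.

# Supplementary Material

## A Additional Definitions and Notation

Constants $c,C$ may depend on $d$ and change from line to line. Dependence on $\eta$ is marked by a subscript. We write $\mathbb B(z,r)$ for an open ball.

The function $\Lambda$ is continuous, nonnegative and homogeneous of degree one. In its first argument it is nondecreasing, $\frac12$-Lipschitz, convex and zero at zero, hence superadditive.

For a map $h$ into a real Hilbert space, let $K_h(x,y)=\|h(x)-h(y)\|^2$. We write $\operatorname{cost}_D(h)\le B$ if, on every finite subset of the domain, $K_h$ is a limit of the kernels of vector-valued networks of depth $D$ and budget at most $B$.

Maps with the same kernel differ by an affine isometry, which the last layer can absorb. Since the networks are all $B$-Lipschitz, a scalar $h$ on $\mathbb B$ has cost at most $B$ exactly when $h\in\mathcal N(D,B)$. A scalar function of cost at most $B$ on a finite set extends to a locally uniform limit of such networks on $\mathbb R^d$. Cost does not increase with depth.

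We use five rules.

**(R1) Linear maps.** A linear map of norm $A$ multiplies the cost by at most $A$. Up to translation, $h'$ is such an image of $h$ if, for every unit vector $e$, there is $e'$ with $\|e'\|\le A$ and $\langle e,h'\rangle=\langle e',h\rangle+\text{const}$.

**(R2) Direct sums.** If $\operatorname{cost}_D(h_\omega)\le B_\omega$, then the direct integral $(h_\omega)_\omega$ has squared cost at most $\int B_\omega^2\,d\omega$. To see this, run two networks of budget one in parallel, with first layers scaled by $\sqrt t$ and $\sqrt{1-t}$. This shows that the kernels of cost at most one form a closed convex set. Together with (R1), it makes cost subadditive.

**(R3) Activation.** For scalar functions $u_\omega$ with square-integrable differences,
$$\operatorname{cost}_{D+1}\big(h,(\sigma(u_\omega))_\omega\big)\le\operatorname{cost}_D\big(h,(u_\omega)_\omega\big).$$
On a finite domain, restrict $\omega$ to a set of finite measure on which all values are bounded. Average over a fine finite partition of this set, which is a contraction. Use one neuron per cell, pass $h$ with a large bias, and take limits.

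**(R4) Parallel composition.** Applying a different network of depth $D'$ and budget $B$ to each block of coordinates adds $D'$ to the depth and multiplies the cost by at most $B$. This holds because the layers are block diagonal.

**(R5) Norms.** For finite-dimensional $h$, $\operatorname{cost}_{D+1}(\|h\|)\le C\operatorname{cost}_D(h)$. For a standard Gaussian vector $Z$, the map $w\mapsto\langle Z,w\rangle$ is an isometry into $L^2$, and $\mathbb E\,\sigma(\langle Z,w\rangle)$ is an absolute constant times $\|w\|$.

## B Proof of the Theorems

### B.1 Proof of Theorem 3.1

Write $\check f(x)=f(-x)$ and $s=1+\tau$.

**Lemma B.1.** Let $|\tau|\le1/2$. Let $f(x)=x^{s-1/2}F(\ln x)$ for $x>0$ and $f=0$ otherwise, where $F$ is real and either Gaussian or in $C_c^\infty$. With $z=s+\frac12+i\omega$,
$$\|f\|_s^2=\frac1{2\pi^2}\int|\hat F(\omega)\Gamma(z)|^2\cosh\pi\omega\,d\omega,\qquad
\langle f,\check f\rangle_s=\frac{\sin\pi\tau}{2\pi^2}\int|\hat F(\omega)\Gamma(z)|^2d\omega. \tag{1}$$

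*Proof.* Expand $F$ by Fourier inversion and use $\int_0^\infty x^{z-1}e^{-(b+i\xi)x}dx=\Gamma(z)(b+i\xi)^{-z}$. Since $|\Gamma(z)|e^{\pi|\omega|/2}$ grows polynomially, we may let $b\downarrow0$. This gives
$$E(t):=e^{(s+1/2)t}\hat f(e^t)=\frac1{2\pi}\int\hat F(\omega)\Gamma(z)e^{-i\pi z/2}e^{-i\omega t}d\omega .$$
The left sides of (1) are $\frac1\pi\int|E|^2$ and $\frac1\pi\operatorname{Re}\int E^2$. Apply Plancherel's theorem, using that $|\hat F\,\Gamma|$ is even in $\omega$ and that $\cos\pi(s+\frac12)=\sin\pi\tau$. ∎

From now on $0<\tau<1/2$. Put $H=\Gamma(s+\frac12)^2/\pi$.

*A Hardy inequality.* We have $\cosh\pi\omega=\pi/|\Gamma(\frac12+i\omega)|^2$. Also, $|\Gamma(x)/\Gamma(x+i\omega)|^2=\prod_{k\ge0}(1+\omega^2/(x+k)^2)$ decreases in $x>0$. Hence $|\Gamma(z)|^2\cosh\pi\omega\ge\pi H$, and (1) gives
$$\|f\|_s^2\ge H\int f^2x^{-2s}dx\qquad\text{for } f\in C_c^\infty(0,\infty).$$

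By (1), the inversion $f\mapsto x^{2s-1}f(1/x)$ preserves the norm, because it reflects $F$. For $f\in C_c^\infty(0,1)$, the inverted function is supported in $(1,\infty)$. Apply the last inequality on that half-line and change variables back. After rescaling, for any bounded interval $(x_-,x_+)$ and $f\in C_c^\infty(x_-,x_+)$,
$$\|f\|_s^2\ge H\int f^2m^{-2s},\qquad \frac1{m(x)}=\frac1{x-x_-}+\frac1{x_+-x}. \tag{2}$$

*The angle between the positive and negative parts.* For $f,g\in C_c^\infty$ with disjoint supports, the Fourier transform of $|\xi|^{2s}$ gives
$$\langle f,g\rangle_s=\frac{\Gamma(2s+1)\sin\pi\tau}{\pi}\iint\frac{f(x)g(y)}{|x-y|^{1+2s}}\,dx\,dy. \tag{3}$$
Take finitely many disjoint bounded open intervals, and define $m$ on each as in (2). Let $f\ge0$ be smooth and compactly supported in some of them, and let $g\ge0$ be smooth and compactly supported in the others. By (3), the pieces of $f$ have nonnegative inner products with one another. So (2) holds for $f$, and likewise for $g$.

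Let $x\in(x_-,x_+)$. For $y$ in any other interval, $m(y)$ is at most the distance from $y$ to $(x_-,x_+)$. The beta integral therefore bounds the integral over the other intervals:
$$\int\frac{m(y)^{s-1/2}}{|x-y|^{1+2s}}dy\le\frac{\pi H}{\Gamma(2s+1)}\Big[(x-x_-)^{-s-\frac12}+(x_+-x)^{-s-\frac12}\Big]\le\frac{\pi H}{\Gamma(2s+1)}\,m(x)^{-s-\frac12}.$$
The Schur test with weight $m^{s-1/2}$, followed by (2), yields
$$\langle f,g\rangle_s\le H\sin\pi\tau\,\|fm^{-s}\|_0\|gm^{-s}\|_0\le\sin\pi\tau\,\|f\|_s\|g\|_s. \tag{4}$$

*Conclusion.* Let $u$ be continuous, piecewise linear and compactly supported. Its restriction to each component of $\{u\ne0\}$ lies in $H^s$. Shrinking and mollifying these pieces extends (4) to $f=u^+$ and $g=u^-$. With $A=\|u^+\|_s$ and $A'=\|u^-\|_s$,
$$\|u\|_s^2\ge A^2+A'^2-2AA'\sin\pi\tau\ge\max\{A^2\cos^2\pi\tau,\ (1-\sin\pi\tau)(A^2+A'^2)\}.$$
Also $\|\,|u|\,\|_s^2\le(1+\sin\pi\tau)(A^2+A'^2)$. These give both inequalities for such $u$. Such functions are dense in $H^s$, and the norm is lower semicontinuous under $L^2$ convergence, so the inequalities hold on $H^s$.

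*Sharpness.* Take the Schwartz function
$$f(x)=e^{-(\ln x)^2/(2W^2)}\,\mathbf 1_{x>0}. \tag{5}$$
For every $s$, its $F$ is a Gaussian with $|\hat F|^2\propto e^{-W^2\omega^2}$. Put $\beta(\tau)=\langle f,\check f\rangle_s/\|f\|_s^2$. By (1),
$$0<\frac{\beta(\tau)}{\sin\pi\tau}<1,\qquad\frac{\beta(\tau)}{\sin\pi\tau}\to1\ \text{ uniformly on }[-\tfrac12,\tfrac12]\text{ as }W\to\infty. \tag{6}$$
Here and below, ratios at $\tau=0$ are defined by continuity. The functions $u=f-\theta\check f$ now approach the constant $G(\tau)$, with $\theta=\sin\pi\tau$ for ReLU and $\theta=1$ for the absolute value. ∎

### B.2 The Lower Bound in Theorem 3.2

**Lemma B.2.** For $N\in\mathcal N(D,B)$ and $\omega\in\{2\pi,4\pi,\dots\}$,
$$\Big|\int_0^1N(xe_1)\cos\omega x\,dx\Big|\le C_\eta\,B\,\omega^{-1}e^{-\Lambda((1-\eta)\ln\omega,\,D)},$$
with $C_\eta$ independent of $d$.

*Proof.* We may assume that $N$ is a network. Feed it the curve $x\mapsto(1-|x-1|)^+e_1$. Every unit becomes $u=b+u_0$, with $b$ constant and $u_0$ piecewise linear and compactly supported. Put $\|u\|_s=\|u_0\|_s$.

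Theorem 3.1 remains true for such $u$. Indeed, let $\chi_R=\chi(\cdot/R)$ be a trapezoid equal to one on the support of $u_0$. Then
$$\sigma(u_0+b\chi_R)=\sigma(u)-\sigma(b)+\sigma(b)\chi_R,$$
and $\|\chi_R\|_s=R^{1/2-s}\|\chi\|_s\to0$.

Consider $(\sum_j\|u_j\|_s^2)^{1/2}$, summed over the units of a layer. An affine map multiplies it by at most its spectral norm, and $\sigma$ multiplies it by at most $G(\tau)$. For $\tau\le(1-\eta)/2$ the input has norm at most $C_\eta$. So the output $v$ satisfies $\|v\|_s\le C_\eta BG(\tau)^D$.

We have $\mathbf 1_{[0,1]}\cos\omega x=\Psi''$ for $\Psi=\omega^{-2}(1-\cos\omega x)\mathbf 1_{[0,1]}$. Hence the integral is at most
$$\|v\|_s\|\Psi\|_{2-s}\le\|v\|_s\|\Psi\|_0^{s/2}\|\Psi\|_2^{1-s/2}\le2\omega^{-s}\|v\|_s .$$
Put $\tau=(1-\eta)\tau'$, use $G(\tau)\le G(\tau')$, and optimize over $\tau'<1/2$. ∎

Now take $\omega=2\pi\lfloor1/(8\pi\delta)\rfloor$, which lies in $[1/(8\delta),1/(4\delta)]$. If $N$ is within $\delta$ of the 1-Lipschitz function $\omega^{-1}\cos\omega x_1$, the integral is at least $1/(4\omega)$. The lower bound follows. ∎

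### B.3 Moving Energy to High Frequencies

A *spectrum* is an integrable function $S\ge0$ on $\mathbb R$. Its cost is the cost on $[-1,1]$ of
$$\Phi_S(x)=\big(e^{-t}(e^{ie^tx}-1)\big)_t\in L^2(S\,dt).$$
We say that a map has spectrum $S$ if it has the same kernel as $\Phi_S$. Spectra add under direct sums. If $S'\le A^2S$, then $S'$ costs at most $A$ times as much as $S$.

Let $p(T,K)$ be the cost at depth $K$ of the spectrum $e^{-|t-T|}$. Then
$$p(T',K)\le e^{|T-T'|/2}\,p(T,K),\qquad p(0,1)\le C. \tag{7}$$
The first bound follows by comparing spectra. For the second, take $S=e^{-|t|}$ and a unit vector $w$. The function $\psi=\langle w,\Phi_S\rangle$ satisfies $|\psi'|\le\sqrt2$ and $\|\psi''\|_0^2\le2\pi\int|w|^2S^2e^t\,dt\le2\pi$. By Taylor's formula and (R1), $\Phi_S$ is a bounded linear image of $\big(x,((x-z)^+)_{z\in[-1,1]}\big)$. This map has bounded cost at depth one for either activation.

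**Proposition B.3.** For all $\eta\in(0,1]$, $T\ge0$ and $K\ge1$,
$$\ln p(T,K)\le\Lambda((1+\eta)T,K)+C_\eta .$$

*Proof.* **One layer.** Take $f$ from (5), and set
$$q(t)=\tfrac1\pi e^{3t}|\hat f(e^t)|^2,\qquad q_1(t)=\tfrac1\pi e^{3t}\operatorname{Re}\big(\hat f(e^t)^2\big),\qquad j(t)=-\int_{-\infty}^tq_1 .$$
Write $\tilde k(\tau)=\int k(t)e^{2\tau t}dt$. Then $\tilde q=\|f\|_{1+\tau}^2$ and $\tilde q_1=\beta\tilde q$. In particular $\int q_1=0$, so $q,q_1,j$ are all $O(e^{-3|t|})$. Integration by parts gives $\tilde j=\beta\tilde q/(2\tau)>0$ on $[-\frac12,\frac12]$.

Let $\nu\ge0$ be integrable and $\theta\ge0$ bounded. Consider the features
$$u_{t,z}(x)=e^{-t/2}\,(f-\theta(t)\check f)(e^t(x-z)),$$
with measure $\nu(t)\,dt\,dz$. By Plancherel's theorem their spectrum is
$$S_{\rm in}=(\nu(1+\theta^2))*q-2(\nu\theta)*q_1 .$$
Since $f$ and $\check f$ are nonnegative and live on opposite half-lines, (R3) turns this into
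$$S_{\rm out}=\nu*q\quad\text{(ReLU)},\qquad S_{\rm out}=S_{\rm in}+4(\nu\theta)*q_1\quad\text{(absolute value)}.$$
The rule commutes with shifts in $t$. Suppose that $S_{\rm out}$ is comparable to $e^{-|t|}$ and that
$$S_{\rm in}\le e^{2b}\,S_{\rm out}(\cdot+a). \tag{8}$$
Then each layer can shift $S_{\rm out}$ to the right by $a$ while multiplying its cost by at most $e^b$. Hence
$$p(ka,k+1)\le C'e^{kb}\qquad(k\ge0), \tag{9}$$
where $C'$ depends only on the constants of comparability.

**Slowly varying weights.** Let $\mu(t)=(2\cosh\zeta t)^{-1/\zeta}$ and $\tau(t)=\frac12\tanh\zeta t$. For fixed $\zeta>0$, $\mu$ is comparable to $e^{-|t|}$. For $w$ continuous on $[-\frac12,\frac12]$, write $S\approx w$ if $S(t)/\mu(t)-w(\tau(t))\to0$ uniformly in $t$ as $\zeta\to0$.

The ratio $\mu(t-z)/\mu(t)$ equals $e^{2\tau(t)z+O(\zeta z^2)}$ and is at most $e^{|z|}$. Also $|\tau(t-z)-\tau(t)|\le\zeta|z|$. By dominated convergence, $S\approx w$ therefore implies
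$$S(\cdot+a)\approx we^{-2\tau a},\qquad S*k\approx w\tilde k\quad\text{whenever }\int|k|e^{|z|}dz<\infty .$$
Moreover $\mu''\approx4\tau^2$. In each case below we first take $W$ large and then $\zeta$ small.

**Case 1: (9) holds for any fixed $a>0$ and $b>\lambda(a)$.** Take $\nu=\mu$, and let $\theta$ be a continuous function of $\tau(t)$. For ReLU take $\theta=(\sin\pi\tau)^+$. For the absolute value take $\theta=1$ for $\tau\ge0$, $\theta=0$ for $\tau\le-\tau_0$, and interpolate linearly, where $\tau_0>0$ satisfies $G(\tau_0)<e^b$.

Then $S_{\rm in}\approx w_{\rm in}$ and $S_{\rm out}\approx w_{\rm out}>0$. On $[0,\frac12]$, (6) shows that $w_{\rm in}/w_{\rm out}\to G^{-2}$ uniformly as $W\to\infty$, and $e^{2\tau a}G^{-2}\le e^{2\lambda(a)}$. On $[-\frac12,0]$ the ratio is $1$ for ReLU and at most $G(\tau_0)^2$ for the absolute value. Thus $e^{2\tau a}w_{\rm in}<e^{2b}w_{\rm out}$ throughout, which gives (8).

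**Case 2: for the absolute value, (9) holds with $b=0$ for any fixed $a<\pi$.** Take $\theta=1$, $\nu=\frac14\mu*\mathbf 1_{[0,a]}$ and $S=\mu*j$. Then
$$S_{\rm in}\approx\frac{(e^{2\tau a}-1)(1-\beta)}{4\tau}\,\tilde q,\qquad S\approx\frac{\beta}{2\tau}\,\tilde q .$$
The first limit is smaller than the second exactly when $\tanh(\tau a)/\tau<\beta/\tau$. This holds for large $W$ by (6), since $a<\pi$ and $\tanh x\le\sin x$ on $[0,\pi/2]$. So $S_{\rm in}\le S$.

Apply the activation to the part $S_{\rm in}$ and keep $S-S_{\rm in}$ unchanged. The new spectrum is
$$S+4\nu*q_1=S-(S*\mathbf 1_{[0,a]})'=S(\cdot-a).$$
Since $S$ is comparable to $e^{-|t|}$, iteration gives (9).

**Case 3: for ReLU, (9) holds with $b=\lambda((1+\eta)a)$ and $C'=C_\eta$ for all $a\le a_0(\eta)$.** Take $\nu=\mu*j>0$ and $\theta=a\vartheta$, where $\vartheta=(\mu*q)/(2\nu)$. Then $S=S_{\rm out}=\mu*j*q$ does not depend on $a$, and
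$$S_{\rm in}=S+aS'+a^2(\nu\vartheta^2)*q .$$
We have $S\approx\tilde j\tilde q$ and
$$(\nu\vartheta^2)*q-\tfrac12S''\approx(\tau^2/\beta^2-2\tau^2)\,\tilde j\tilde q .$$
The inequality $\tan x\ge x$ gives $\tau^2/\sin^2\pi\tau\le\pi^{-2}+\tau^2$. So we can fix $W$ and $\zeta$ such that
$$(\nu\vartheta^2)*q-\tfrac12S''\le(1+\eta)\pi^{-2}S .$$
Also $|S'|+|S'''|\le C_\eta S$. Taylor's theorem now gives
$$S_{\rm in}\le\big(1+(1+\eta)a^2/\pi^2+C_\eta a^3\big)S(\cdot+a).$$
As $2\lambda(a)=a^2/\pi^2+O(a^4)$, this implies (8) for small $a$.

**Assembly.** Put $a=T/K$. Since $\lambda(a)/a\to1/2$, there is $a_1(\eta)$ with $\lambda((1+\eta)a)\ge a/2$ for $a\ge a_1$. For such $a$, (7) suffices.

For $a<a_1$ we choose a speed $a'\ge a$ as follows. For ReLU with $a\le a_0$, use Case 3 with $a'=a$. For the absolute value with $a\le1$, use Case 2 with $a'=1$. Otherwise choose $a'\in[a,(1+\eta/3)a]$ from a finite grid depending only on $\eta$. Then Case 1 or Case 2 gives (9) with $b=\lambda((1+\eta/3)a')$.

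In all cases $b\le\lambda((1+\eta)a)$. Apply (9) with $k=\min(K-1,\lfloor T/a'\rfloor)$, and cover the remaining distance, at most $a'$, by (7). ∎

### B.4 From Frequencies to Local Coordinates

**Lemma B.4.** Let $F_z$ be finitely many smooth functions supported in disjoint balls $\mathbb B(z,3r)$, with $|\partial^\alpha F_z|\le r^{1-|\alpha|}$ for $|\alpha|\le d+2$. Then, on $\mathbb B$,
$$\operatorname{cost}_K\big((F_z)_z\big)\le C\,p(\ln(1/r),K).$$

*Proof.* Let $S(t)=e^{-|t+\ln r|}$. Take the direct integral of $\Phi_S(v\cdot x)$ over unit vectors $v$. By (R2), the map $(e^{i\xi\cdot x}-1)_\xi$ in $L^2(S(\ln|\xi|)|\xi|^{-d-2}d\xi)$ has cost at most $Cp(\ln(1/r),K)$.

Let $F=\sum b_zF_z$ with $\sum b_z^2=1$, and put $F_1(x)=F(rx)/r$. By Fourier inversion, $F-F(0)$ is the inner product of this map with a vector of squared norm at most
$$C\int\frac{|\hat F|^2|\xi|^{d+2}}{S(\ln|\xi|)}d\xi=C\int|\hat F_1|^2\max(|\xi|^{d+1},|\xi|^{d+3})\,d\xi\le C\|F_1\|_{H^{d+2}}^2\le C.$$
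The last step uses the disjoint supports. Apply (R1). ∎

We will use a smooth lattice partition of unity $\varphi_z$ at scale $r$, with $\varphi_z$ supported in $\mathbb B(z,r)$. It splits into $C$ classes, within each of which the balls $\mathbb B(z,3r)$ are disjoint. For nonnegative functions with disjoint supports, the sum equals the Euclidean norm, so (R5) computes it in one layer.

**Corollary B.5.** $B^*(2,\delta)\le C\delta^{-1/2}$.

*Proof.* Subtract $g(0)$ from the target $g$, and extend it to a 1-Lipschitz function on $\mathbb R^d$ bounded by one. Differences of mollifications give $\|g-\sum_{k\le n}g_k\|_\infty\le\delta$, with $2^n\le C/\delta$ and $|\partial^\alpha g_k|\le C2^{-k(1-|\alpha|)}$ for $|\alpha|\le d+2$. Apply Lemma B.4 with $K=1$, and then (R5), to the nonnegative functions $(g_k+C2^{-k})\varphi_z$ at scale $2^{-k}$. By (7), $\operatorname{cost}_2(g_k)\le C2^{k/2}$. Sum over $k$. ∎

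Let $I(D,\delta)$ be the least $B\ge1$ such that every 1-Lipschitz function has cost at most $B$, at depth $D$, on every $\delta$-separated subset of $\mathbb B$.

**Lemma B.6.** Let $X\subset\mathbb B$ be $\delta$-separated. Put $I=I(D,\delta/2r)$ and $p=p(\ln(1/r),K)$.

(a) Let $u_z\ge0$ be 1-Lipschitz and vanish outside $\mathbb B(z,r)$, with the balls $\mathbb B(z,3r)$ disjoint. Then $(u_z)_z$ has cost at most $CIp$ on $X$ at depth $K+D+1$.

(b) Every 1-Lipschitz $h$ on $\mathbb B$ with $|h|\le r$ agrees on $X$ with a $CI$-Lipschitz member of $\mathcal N(K+D+2,CIp)$.

*Proof.* (a) Only finitely many balls meet $\mathbb B$. By rescaling, there is a limit $N_z$ of networks of depth $D$ and budget $I$ that equals $u_z$ on $X\cap\mathbb B(z,2r)$.

Lemma B.4 provides two smooth maps for each $z$, at total cost $Cp$. The first is $y_z$, equal to $x-z$ on $\mathbb B(z,2r)$. The second is $m_z\ge0$, equal to $r$ on $\mathbb B(z,r)$ and zero outside $\mathbb B(z,2r)$.

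Apply $N_z$ to $z+y_z$ using (R4), and clip the result to $[0,m_z]$. Clipping takes one layer, since it equals
$$N^+-(N-m)^+=\tfrac12(|N|-|N-m|+m).$$
The resulting functions are nonnegative, $CI$-Lipschitz and disjointly supported. They equal $u_z$ on $X$, and their joint cost on $\mathbb B$ is at most $CIp$.

(b) Extend $h$ to $\mathbb R^d$ with the same bounds. Apply this construction to each class of the functions $(h+r)\varphi_z$, and sum within each class by (R5). ∎

**Lemma B.7.** Let $M\ge1$ be an integer, $I=I(D,\delta^{1/M}/2)$ and $p=\sup_{0\le T\le\ell}p(T,K)$. For every 1-Lipschitz $g$ and every $\delta$-separated $X\subset\mathbb B$, there is $N\in\mathcal N(K+D+2,(CI)^Mp)$ with $N=g$ on $X$ and $\|N-g\|_\infty\le(CI)^M\delta$.

*Proof.* Let $r_i=\delta^{i/M}$. Choose maximal $r_i$-separated sets $X_i\subset\mathbb B$ with $X\subset X_M$. Start from $h_0=g-g(0)$ and $L_0=1$.

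Suppose that $h_i$ is $L_i$-Lipschitz and $|h_i|\le L_ir_i$. Lemma B.6(b) interpolates $h_i$ on $X_{i+1}$ by a $CIL_i$-Lipschitz function $N_i$ of cost at most $CIL_ip$. Then $h_{i+1}=h_i-N_i$ has Lipschitz constant at most $L_{i+1}=(1+CI)L_i$ and vanishes on $X_{i+1}$. Hence $|h_{i+1}|\le L_{i+1}r_{i+1}$. Take $N=g(0)+\sum_{i<M}N_i$. ∎

### B.5 Fitting Many Scales at a Bounded Cost

For the absolute value, Proposition B.3 and (7) give $p(T,K)\le C$ whenever $-\ln4\le T\le K$.

**Lemma B.8.** For the absolute value and $\delta\le1$, if $I(D,\delta/8)\le B$, then
$$I\big(D+\lceil CB^2(1+\ell)\rceil,\ \delta\big)\le3 .$$

*Proof.* Let $X$ be $\delta$-separated and let $g$ be 1-Lipschitz on $\mathbb R^d$. Put
$$k(x,y)=|x-y|^2-\tfrac14(g(x)-g(y))^2 .$$
We first build a feature map $U$ with $K_U-K_{|U|}=k$ on $X$, where $|U|$ is taken coordinatewise.

Let $\phi(x)=(c_0-|x|)^+$, with $c_0=c_0(d)$ small. For a unit vector $e$, write $z'=z+re$. By translation, rotation and scale invariance,
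$$A=\iiint\phi\Big(\frac{x-z}r\Big)\phi\Big(\frac{y-z'}r\Big)\frac{dz\,de\,dr}{r^{d+1}}$$
is the same finite positive number for all $x\ne y$. For $x,y\in X$, only $r\in[\delta/2,4]$ contributes.

Fix $(z,e,r)$, and let $x\in\mathbb B(z,c_0r)$ and $y\in\mathbb B(z',c_0r)$. The kernel $k$ is a diagonal quadratic form in $(x,g(x))-(y,g(y))$. Expand it about $(z,z')$. The constant term is $k_0=k(z,z')\in[\frac34r^2,r^2]$. There remain one term in $x$ alone, one in $y$ alone, and $d+1$ products, all of size $O(c_0r^2)$. For small $c_0$ we can therefore write
$$k(x,y)=\frac{k_0}{d+3}\sum_{i=1}^{d+3}\big(1+a_i(x)b_i(y)\big),$$
where $a_i,b_i$ are $C/r$-Lipschitz and bounded by one. Using $1+ab=\frac12\sum_\pm(1\pm a)(1\pm b)$, we obtain
$$\phi\Big(\frac{x-z}r\Big)\phi\Big(\frac{y-z'}r\Big)k(x,y)=\sum_{i=1}^{2d+6}v_i(x)w_i(y).$$
Here $v_i,w_i\ge0$ are $C$-Lipschitz and are supported in disjoint balls around $z$ and $z'$.

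Let $U=(v_i-w_i)_{i,z,e,r}$, with measure $dz\,de\,dr/(8Ar^{d+1})$ on $r\in[\delta/2,4]$. For $u=v-w$ we have
$$K_u(x,y)-K_{|u|}(x,y)=4v(x)w(y)+4w(x)v(y).$$
Integrating gives $K_U-K_{|U|}=k$ on $X$.

To bound the cost of $U$, fix $i,e,r$ and a coset of $6r\mathbb Z^d$ for $z$. Lemma B.6(a) applies to the corresponding families $(v_i)$ and $(w_i)$. These choices have total measure at most $C(1+\ell)$. By (R2), $\operatorname{cost}(U)^2\le n:=\lceil CB^2(1+\ell)\rceil$ at depth $D+\lceil C(1+\ell)\rceil$.

Now consider, for $0\le i\le n$,
$$h_i(x)=\Big(\sqrt{1-i/n}\;x,\ \ \sqrt{i/n}\;g(x)/2,\ \ U(x)/\sqrt n\Big).$$
The map $h_0$ has cost at most $\sqrt2$. Taking absolute values in the last block of $h_i$ subtracts $k/n$ from its kernel, and the result is exactly the kernel of $h_{i+1}$. After $n$ more layers, $h_n$ still has cost at most $\sqrt2$. So $g$ has cost at most $2\sqrt2<3$. ∎

**Proposition B.9.** For $\delta\le1$, we have $I(D,\delta)\le C$ when $D\ge C(1+\ell)$ for the absolute value, and when $D\ge C(1+\ell)^2$ for ReLU.

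*Proof.* For the absolute value, let $\Delta(\ell)$ be the least depth with $I(\Delta,e^{-\ell})\le3$. Lemma B.4, with one bump at each point, shows that $I(1,\delta)<\infty$. So $\Delta$ is finite by Lemma B.8.

Apply Lemma B.7 with $M=2$ at separation $\delta/8$, and then Lemma B.8. This gives
$$\Delta(\ell)\le\Delta(\ell/2+2)+C(1+\ell).$$
Since $\ell/2+2\le3\ell/4$ for $\ell\ge8$, we get $\Delta(\ell)\le C(1+\ell)$.

For ReLU we simulate each absolute value by a gradual fold, an elementary step for which we claim no novelty (compare Goujon, 2026). Let $m\ge4$ be even, $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $\varphi_i=\pi-i\pi/m$. Start from $(u,0)=u^+e(0)+u^-e(\pi)$.

At step $i$, project onto the half-plane of angles $[\varphi_i-\pi,\varphi_i]$. This takes one ReLU layer of budget one. It fixes $e(0)$ and sends $e(\varphi_{i-1})$ to $\cos(\pi/m)e(\varphi_i)$. After step $m/2$ the two rays are orthogonal, and we scale the first coordinate by $\cos^m(\pi/m)$. After step $m$ we have $\cos^m(\pi/m)|u|$.

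To simulate $n$ layers, take $m=2n+2$. The budget grows by $\cos^{-mn}(\pi/m)\le C$. ∎

### B.6 The Upper Bound in Theorem 3.2, and Corollary 3.3

It suffices to prove the bound with $1+O(\eta)$ in place of $1+\eta$, for $\eta\le1/4$. Let $D_0=D_0(d,\eta)$ be large.

For $2\le D<D_0$, use Corollary B.5. Taking $\tau=1/(2+2\eta)$ in the definition of $\Lambda$ shows that $\ell/2\le\Lambda((1+\eta)\ell,D)+C_\eta$.

For $D\ge D_0$, put $D'=\lfloor\eta D\rfloor$ and $K=D-D'-2\ge(1-2\eta)D$. Set $L=c\sqrt{\eta D}$ for ReLU and $L=c\eta D$ for the absolute value. For small $c$, Proposition B.9 gives $I(D',e^{-L}/2)\le C$. Let $C_1=C_1(d)$ bound the logarithm of the corresponding factor $CI$ in Lemma B.7. We choose $D_0$ so that $\tau_1:=C_1/(\eta L)\le1/4$.

Apply Lemma B.7 at scale $e^{-\ell'}$, where $\ell'=(1+\eta)(\ell+C_1)$, with $M=\lceil\ell'/L\rceil$. The error is at most $e^{C_1M-\ell'}\le\delta$. Proposition B.3 then gives
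$$\ln B^*(D,\delta)\le C_1\ell'/L+\Lambda((1+\eta)\ell',K)+C_\eta .$$

We have $\ln G(\tau)=O(\tau^2)$ for ReLU and $\ln G(\tau)=O(\tau)$ for the absolute value. In both cases $D\ln G(\tau_1)\le C_\eta$, so
$$C_1\ell'/L=\tau_1\eta\ell'\le\Lambda(\eta\ell',D)+C_\eta .$$
By homogeneity, $\Lambda((1+\eta)\ell',K)\le\Lambda\big(\frac{1+\eta}{1-2\eta}\ell',D\big)$. Superadditivity combines the two terms into $\Lambda((1+O(\eta))\ell,D)+C_\eta$. This proves Theorem 3.2.

Corollary 3.3(a) follows from homogeneity and continuity of $\Lambda$. For (b) with ReLU, $\lambda(a)$ is comparable to $\min(a,a^2)$, so a bounded budget forces $\ell/D\to0$. In that regime $\Lambda(\ell,D)\sim\ell^2/(2\pi^2D)$, and the additive constant is negligible beside a large $\ln B$. For the absolute value, $\Lambda(\ell,\kappa\ell)$ is zero when $\kappa\ge1/\pi$ and is a positive multiple of $\ell$ otherwise. ∎

### B.7 Proof of Theorem 3.7

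Minimizers exist. The class is compact up to one additive constant per action, and the residual is coercive in these constants because $\gamma<1$ and both actions have positive mass.

**(a)** Norms here are in $L^2(\rho)$. By Theorem 3.2, some admissible $Q_0$ is uniformly within $\delta$ of $Q^*$. Hence
$$\|\hat Q-\hat{\mathcal T}\hat Q\|\le\|Q_0-\hat{\mathcal T}Q_0\|\le\epsilon+2\delta .$$
Since $\hat V=\max_a\hat Q(\cdot,a)$ is $B$-Lipschitz, the true residual $E=\hat Q-\mathcal T\hat Q$ satisfies $\|E\|\le(B+1)\epsilon+2\delta$.

Telescoping along trajectories gives $\mathbb E_{\mathcal P_0}\hat V-J(\pi)\ge\mathbb E_{d^\pi}E/(1-\gamma)$ for every $\pi$, with equality for $\hat\pi$. Therefore $J(\pi^*)-J(\hat\pi)\le2\sqrt{C_\rho}\,\|E\|/(1-\gamma)$.

**(b) A large budget exploits the model.** Identify $t$ with $te_1$. Let $\mathcal P\equiv0$, start at $1/2$, and put $\Delta=\min(1/2,cB\epsilon)$. The rewards are
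$$r(x,0)=\Delta(2x_1-1)^+,\qquad r(x,1)=\tfrac12\gamma^2\Delta\min\{1,(4x_1-1)^+\}.$$
Then $Q^*=r$ is 1-Lipschitz.

The model sends $(1/2,0)$ to $\epsilon/2$, sends state $\epsilon/2$ to $1$ under both actions, and is otherwise correct. Let $\rho$ give mass $\epsilon^2/2$ to state $\epsilon/2$ and split the rest equally among $0,1/2,1$, with uniform actions. Assumptions 3.5 and 3.6 hold.

These four states are closed under the model. On them, the model's optimal action values lie in $[0,\Delta]$. Their piecewise linear interpolants have slopes $O(\Delta/\epsilon)$ and boundedly many kinks, so they belong to $\mathcal N(D,B)$ for small $c$. Every minimizer thus has zero residual and takes these values on the four states. In particular,
$$\hat Q(\tfrac12,0)=\gamma^2\Delta>\tfrac12\gamma^2\Delta=\hat Q(\tfrac12,1).$$
The planner takes action $0$ and loses $\gamma^2\Delta/2$.

**A small budget misses the reward.** Let $\omega=2\pi\lceil1/\delta\rceil$ and $x_0=\frac{\pi}{2\omega}e_1$. Let $\mathcal P=\hat{\mathcal P}\equiv x_0$, and let $\mathcal P_0$ be uniform on $[0,1]e_1$. Take for $\rho$ the equal mixture of $\mathcal P_0$ and the point mass at $x_0$, with uniform actions. With $\bar r_0=1/\omega$ and $\bar r_1=1/(2\omega)$, set
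$$r(x,0)=\bar r_0+\omega^{-1}\cos\omega x_1,\qquad r(x,1)=\bar r_1 .$$
All three assumptions hold.

Put $N_a=\hat Q(\cdot,a)-\gamma\hat V(x_0)-\bar r_a$. The constant critic $\bar r_a+\gamma\bar r_0/(1-\gamma)$ would give $N_0=N_1=0$, and the cosine vanishes at $x_0$. Comparing residuals with this critic and applying Lemma B.2 gives
$$\int_0^1(N_0^2+N_1^2)\,dt\le\frac2\omega\int_0^1N_0\cos\omega t\,dt\le\frac1{64\,\omega^2},$$
provided that the constant $C$ in the hypothesis is large enough.

By Chebyshev's inequality, $|N_0-N_1|<1/(2\omega)$ outside a set of measure $1/8$. Wherever this holds, the planner takes action $0$. On the set where $\cos\omega t\le-1/\sqrt2$, which has measure $1/4$, that action loses at least $1/(5\omega)$. The total loss is at least $1/(40\omega)\ge c\delta$.

**(c)** Part (a) with $\delta=\epsilon^\alpha$ gives $R^*\le\epsilon^{\alpha-O(\eta)+o(1)}$. For the converse, apply (b) with $\delta=\epsilon^{\alpha/(1-\eta)}$. Either $R\ge c\delta$, or
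$$B\epsilon\ge\epsilon^{1-\Lambda(\alpha,\kappa)+o(1)}=\epsilon^{\alpha+o(1)}.$$
Let $\eta\to0$.

**(d)** If $\Lambda((1+\eta)\ln(1/\epsilon),D)$ is bounded for some $\eta>0$, then (a) with $\delta=\epsilon$ gives $R^*=O(\epsilon)$. This proves both sufficiency claims.

Conversely, suppose that $R(D,B,\epsilon)=O(\epsilon)$. The first bound in (b) forces $B=O(1)$. The second, with $\delta$ a large multiple of $\epsilon$, then forces $\Lambda((1-\eta)\ln(1/\epsilon),D)=O(1)$. For ReLU this means $D=\Omega(\ln^2(1/\epsilon))$. For MaxMin with $\kappa<1/\pi$, we have $\Lambda(1,\kappa)>0$, so $\alpha<1$. ∎
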